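# A Sharp Composition Law for the Area Under a Privacy Trade-off Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy trade-off curve is often summarized by the area under it, or equivalently by the AUC of the best membership attack. We ask what the areas of several mechanisms imply about the area of their composition. Let $\mu_\gamma(f)$ be the parameter of the Gaussian trade-off function with the same area as $f$. For Gaussian mechanisms, the squares of these parameters add. We prove that for arbitrary mechanisms they add with a loss of at most a factor $3/\pi$, and that this constant is optimal. The bound holds for any number of mechanisms, with no assumption of symmetry, finite moments or small privacy loss. The proof also gives a sharp inequality of entropy-power type for the Gini mean difference.

## 1 Introduction

In $f$-differential privacy, the guarantee of a mechanism is a trade-off function $f$. It records the least type II error an adversary can achieve at each type I error [DRS22]. Composition corresponds to a tensor product $f_1\otimes\cdots\otimes f_n$, which is hard to evaluate in general. Gaussian trade-off functions $G_\mu$ are an exception, since their parameters add in quadrature. A central limit theorem extends this rule approximately to long compositions of small steps.

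Zheng, Dong, Long and Su [ZDLS20] showed that the Gaussian approximation can be poor for short or asymmetric compositions, and corrected it by an Edgeworth expansion. To compare the resulting non-Gaussian curves, they proposed two parameters. One is the Gaussian parameter $\mu^*$ that matches the fixed point of $f$, and the other is the area $\gamma(f)=\int_0^1 f$. The number $1-\gamma(f)$ is the AUC of the optimal attack. In [ZDLS20] these parameters are computed after composing, which leaves a basic question open:

> *What do the areas of the individual trade-off functions force upon the area of their composition?*

Since $\gamma(G_\mu)=\bar\Phi(\mu/\sqrt2)$, where $\bar\Phi$ is the standard normal tail function, we put the area on the Gaussian scale:
$$\mu_\gamma(f)=\sqrt2\,\bar\Phi^{-1}(\gamma(f))\in[0,\infty].$$
On this scale, one direction of the Gaussian rule is universally valid up to the factor $\sqrt{3/\pi}=0.977\ldots$

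**Theorem 1.** *For every $n$ and all trade-off functions $f_1,\dots,f_n$,*
$$\mu_\gamma(f_1\otimes\cdots\otimes f_n)^2\ \ge\ \frac3\pi\sum_{i=1}^n\mu_\gamma(f_i)^2 .$$
*No larger constant works for all $n$, even if the $f_i$ are identical and symmetric.*

This is a lower bound on leakage. Suppose that each of 100 independent releases admits an attack with AUC $0.55$. If the releases are Gaussian, the best combined attack has AUC $0.896$. Theorem 1 says that no design of the mechanisms can bring it below $0.890$.

The quadrature rule is classical for Gaussian models in signal detection theory [GS66]. We know of two distribution-free approaches. The first compares the AUC with the Bhattacharyya coefficient $\rho$, which is multiplicative [BAC98, Sha99, KH21]. The conversion back, $2\gamma\le\rho^2$, loses a square near perfect privacy, so it yields no positive constant in Theorem 1. The second uses total variation. Kontorovich [Kon24] proved that the distance between two products is at least $0.1798\min\{1,\|\delta\|_2\}$, where $\delta$ lists the marginal distances. A formula accurate up to universal constants appears in [AKVZ26]. Such constant-factor estimates cannot show that the area tends to zero. We are not aware of an earlier sharp result for the area.

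Our proof rests on two observations.

- The search for the worst mechanisms is not a convex problem. However, its stationarity equations coincide with those of a convex problem about the Gini mean difference.
- The solutions of the convex problem lie in a class of distributions that is closed under both convolution and truncation. Within this class, a nonasymptotic comparison with the Gaussian follows from the fourth cumulant.

Section 2 rewrites the problem in terms of measures on the line. Section 3 studies the class just mentioned, and Section 4 proves the inequality. Section 5 proves optimality and returns to the two-parameter summary. Scalar estimates are deferred to the appendices.

## 2 Preliminaries

**Trade-off functions.** For distributions $P,Q$, let $T(P,Q)(\alpha)$ be the infimum of $1-\mathbb E_Q\phi$ over tests $\phi$ with $\mathbb E_P\phi\le\alpha$. The tensor product is $T(P_1,Q_1)\otimes T(P_2,Q_2)=T(P_1\times P_2,Q_1\times Q_2)$.

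The area under $f=T(P,Q)$ is the probability that the likelihood ratio misorders independent samples from $P$ and $Q$, with ties counted one half [GS66]. In terms of densities,
$$2\gamma(f)=\iint\min\{p(\omega)q(\omega'),\,q(\omega)p(\omega')\}.\tag{1}$$

**From curves to measures.** Let $m_f$ be the image of the measure $\sqrt{pq}$ under the map $\frac12\log(q/p)$. Encodings of this kind are standard; see [BAC98, Kon26]. We have $m_{f\otimes g}=m_f*m_g$, and $m_f$ belongs to
$$\mathcal M=\Big\{m\ge0:\ \int e^{x}\,dm\le1,\ \int e^{-x}\,dm\le1\Big\}.$$
This set is convex, weakly compact and closed under convolution. Its members have mass at most 1, with equality only for the point mass $\delta_0$.

Put $k(x)=e^{-|x|}$. Equation (1) becomes $2\gamma(f)=\mathcal E(m_f)$, where
$$\mathcal E(m)=\iint k(x-y)\,dm(x)\,dm(y).$$
Define $z(m)\in[0,\infty]$ by $\mathcal E(m)=2\bar\Phi(z(m))$, so that $\mu_\gamma(f)=\sqrt2\,z(m_f)$.

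**Bhattacharyya coefficient.** The mass of $m_f$ is $\int\sqrt{pq}$. The following comparison with the area is proved in Appendix A.

**Lemma 2.** *If $m\in\mathcal M$ has mass $e^{-b}>0$, then $\frac3\pi z(m)^2\le4b$. If $b>2.7$, then $\frac3\pi z(m)^2\le4b-\log\frac\pi3$.*

**Gini mean difference.** A prime on a random variable denotes an independent copy. If $X$ is integrable with quantile function $\xi$, its Gini mean difference is
$$\Gamma(X)=\mathbb E|X-X'|=2\int_0^1\xi(u)(2u-1)\,du.\tag{2}$$
Cauchy–Schwarz gives the classical bound
$$\Gamma(X)^2\le\tfrac43\operatorname{Var}X,\tag{3}$$
with equality for uniform distributions.

## 3 A Class of Light-Tailed Distributions

Let $X$ be symmetric with variance $v\in(0,\infty)$. For $t>0$, put $H(t)=\mathbb P(|X|\le t)$ and
$$N_X(t)=\mathbb E\big[|X|\min(|X|,t)\big]-vH(t)=v\,\mathbb P(|X|>t)-\mathbb E\big[|X|(|X|-t)_+\big].$$

**Definition 3.** We write $X\in\mathcal Z$ if $H$ is concave and $N_X\ge0$ on $(0,\infty)$.

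Letting $t\downarrow0$ excludes an atom at zero. Thus $X$ has an even density that is nonincreasing on $(0,\infty)$. Centered Gaussians belong to $\mathcal Z$, with $N_X=0$. The condition $N_X\ge0$ says that the zero-bias transform of $X$, introduced by Goldstein and Reinert [GR97], is more peaked than $X$ in the sense of Birnbaum [Bir48].

### 3.1 Basic Identities

Let $X\in\mathcal Z$. Integrating $N_X\ge0$ against $t^{2j-1}$ gives $\mathbb EX^{2j+2}\le(2j+1)v\,\mathbb EX^{2j}$. Hence
$$M(s):=\mathbb Ee^{sX}\le e^{vs^2/2}.\tag{4}$$
For $g\in C^2[0,\infty)$ with $g''$ of at most exponential growth, Taylor's formula now gives
$$v\,\mathbb Eg'(|X|)-\mathbb E\big[|X|g(|X|)\big]=\int_0^\infty g''N_X\,dt-g(0)\,\mathbb E|X|.\tag{5}$$
Let $\kappa_4$ denote the fourth cumulant. The choices $g(x)=x^3$ and $g(x)=\sinh sx$ yield
$$\int_0^\infty tN_X(t)\,dt=-\frac{\kappa_4(X)}6,\qquad vsM(s)-M'(s)=s^2\int_0^\infty\sinh(st)N_X(t)\,dt.\tag{6}$$

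Next suppose $v=1$. Let $Z$ be standard normal, and let $Z_\theta$ be $Z$ conditioned to exceed $\theta$. Define
$$J(s)=\mathbb Ee^{-s|X|},\qquad J_0(s)=\mathbb Ee^{-s|Z|}=2e^{s^2/2}\bar\Phi(s),\qquad C(s)=s^2\int_0^\infty e^{-st}N_X(t)\,dt.$$
With $g(x)=e^{-sx}$, equation (5) reads $J'-sJ=C-\mathbb E|X|$. Multiplying by $e^{-s^2/2}$ and integrating over $(\theta,\infty)$, we obtain
$$\frac{J(\theta)}{J_0(\theta)}=\sqrt{\frac\pi2}\,\big(\mathbb E|X|-\mathbb EC(Z_\theta)\big),\qquad\theta\ge0.\tag{7}$$
Since $C\ge0$, the case $\theta=0$ shows, after rescaling, that every $X\in\mathcal Z$ satisfies
$$(\mathbb E|X|)^2\ge\tfrac2\pi\operatorname{Var}X.\tag{8}$$

### 3.2 Closure Properties

**Lemma 4.** *The class $\mathcal Z$ is closed under*

1. *sums of independent variables;*
2. *conditioning on $\{|X|\le a\}$, for $a>0$;*
3. *nondegenerate weak limits of sequences with bounded variances.*

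*Proof.* (1) This part combines the arguments of [GR97] and [Bir48]. By Wintner's theorem, a convolution of symmetric unimodal densities is symmetric unimodal. Extend $N_X$ to an odd function. The right side of the second identity in (6) is then $\frac{s^2}2\int_{\mathbb R}e^{st}N_X(t)\,dt$, and the left side obeys the product rule under independent sums. If $X,Y$ have densities $h_X,h_Y$, uniqueness of Laplace transforms gives
$$N_{X+Y}=N_X*h_Y+N_Y*h_X.$$
For $t>0$,
$$(N_X*h_Y)(t)=\int_0^\infty N_X(u)\,[h_Y(t-u)-h_Y(t+u)]\,du\ge0,$$
and likewise for the other term.

(2) Let $X_a$ be the conditioned variable and $v_a$ its variance. It is symmetric unimodal, and $N_{X_a}(t)=0$ for $t\ge a$. Fix $t>0$, and for $a\ge t$ put
$$V(a)=H(a)N_{X_a}(t)=\mathbb E\big[|X|\min(|X|,t);\,|X|\le a\big]-v_aH(t).$$
Then $V(t)=0$ and $V(\infty)=N_X(t)\ge0$. The function $V$ is locally Lipschitz, and almost everywhere
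$$V'(a)=aH'(a)\,[\,t-H(t)\chi(a)\,],\qquad\chi(a)=\frac{a^2-v_a}{aH(a)}=\frac{2\int_0^axH(x)\,dx}{aH(a)^2}.$$

We claim that $\chi$ is nondecreasing. Put $\eta=aH'(a)/H(a)\in[0,1]$. Bounding $H$ by its tangent at $a$ gives $\int_0^axH(x)\,dx\le a^2H(a)(3-\eta)/6$. Therefore
$$\frac{a\chi'(a)}{\chi(a)}\ge\frac6{3-\eta}-1-2\eta=\frac{(1-\eta)(3-2\eta)}{3-\eta}\ge0.$$
So $V'$ changes sign at most once, from positive to negative. It follows that $V\ge\min\{V(t),V(\infty)\}=0$.

(3) By (4), the squares are uniformly integrable, so both defining conditions pass to the limit. ∎

### 3.3 Comparison with the Gaussian

**Proposition 5.** *Let $X_0,\dots,X_n\in\mathcal Z$ be independent. Put*
$$S=\sum_{i=0}^n(X_i-X_i'),\qquad b_i=\log\mathbb Ee^{X_i},\qquad\sigma^2=4\sum_{i=0}^nb_i.$$
*Then $\mathbb Ee^{-|S|}\le\sqrt{\pi/3}\,J_0(\sigma)$. If every $b_i\le2.7$, then $\mathbb Ee^{-|S|}\le J_0(\sigma)$.*

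*Proof.* Let $\theta^2=\operatorname{Var}S$ and $Y=S/\theta\in\mathcal Z$. Define $J$ and $C$ from $Y$, so that $\mathbb Ee^{-|S|}=J(\theta)$. By (4), $\sigma\le\theta$, and by (3), $\mathbb E|Y|\le\sqrt{2/3}$. As $J_0$ is decreasing, (7) gives the first claim.

For the second claim, we bound $J(\theta)/J_0(\theta)$ from above and $J_0(\sigma)/J_0(\theta)$ from below. Both bounds are in terms of $K=-\kappa_4(Y)/6\ge0$. Write $\lambda=\mathbb EZ_\theta$, so that $\mathbb EZ_\theta^2=1+\theta\lambda$.

Subtracting the case $\theta=0$ from (7) gives
$$\frac{J(\theta)}{J_0(\theta)}-1=\int_0^\theta e^{-s^2/2}\big(C(s)-\mathbb EC(Z_\theta)\big)\,ds.$$
Appendix B.1 proves that
$$x^2e^{-x}-y^2e^{-y}\le\min\Big\{\frac{x^2y}4,\frac{xy^2}{70}\Big\},\qquad0\le x\le y.\tag{9}$$
With (6), this gives $C(s)-C(u)\le K\min\{s^2u/4,\,su^2/70\}$ for $s\le u$. Hence
$$\frac{J(\theta)}{J_0(\theta)}\le1+KL,\qquad L=\min\Big\{\frac{\theta^3\lambda}{12},\ \frac{\min(\theta^2/2,1)\,(1+\theta\lambda)}{70}\Big\}.\tag{10}$$

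Now write $Y$ as the sum of its $2n+2$ independent terms $Y_j$, with variances $v_j$ and moment generating functions $M_j$. Each law occurs twice, so $v_j\le1/2$. For $0\le u\le1$, inequality (4) gives $M_j(\theta u)\le e^{\theta^2/4}$, and log-convexity gives $M_j(\theta u)\le e^{2.7u}$. Since $\int_0^1u^3e^{-2.7u}du=0.0322\ldots$, we have
$$\int_0^1\frac{u^3\,du}{M_j(\theta u)}\ge D:=\max\big\{\tfrac14e^{-\theta^2/4},\ 0.032\big\}.$$
By (6), the bound $\sinh x\ge x$ and the additivity of $\kappa_4$,
$$\frac{\theta^2-\sigma^2}2=\sum_j\int_0^\theta\Big(v_js-\frac{M_j'(s)}{M_j(s)}\Big)ds\ge\sum_j\frac{-\kappa_4(Y_j)}6\int_0^\theta\frac{s^3\,ds}{M_j(s)}\ge K\theta^4D.$$
Thus $\theta-\sigma\ge K\theta^3D$. The function $J_0$ is convex, with $J_0'(\theta)=-(\lambda-\theta)J_0(\theta)$, so
$$\frac{J_0(\sigma)}{J_0(\theta)}\ge1+K(\lambda-\theta)\theta^3D.\tag{11}$$
Appendix B.2 verifies that $L\le(\lambda-\theta)\theta^3D$ for all $\theta>0$. The claim follows from (10) and (11). ∎

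## 4 The Extremal Mechanisms

The measures $m_f$ may be discrete or asymmetric, so Proposition 5 does not apply to them directly. We show that it applies to the extremal ones.

### 4.1 Ground States

Fix a nondegenerate centered Gaussian $X_0$, which serves to smooth the problem. Given integrable $X_1,\dots,X_n$, with all variables independent, let $S=\sum_{i=0}^n(X_i-X_i')$. For $i\ge1$, let $r_i$ be the density of $S-(X_i-X_i')$.

Such a density $r$ is even, positive and smooth. It vanishes at infinity and has a bounded derivative. Its Fourier transform satisfies $0\le\hat r(t)<1$ for $t\ne0$.

For $a>0$, consider the operator $h\mapsto\mathbf 1_{[-a,a]}(r*h)$ on $L^2[-a,a]$. It is compact and positive semidefinite, and its kernel is strictly positive. By the Perron–Frobenius–Jentzsch theorem, its largest eigenvalue $\Lambda$ is simple and has a positive eigenfunction. We normalize this eigenfunction to a probability density and call it a *ground state* of $r$. By orthogonality, it is the only nonnegative eigenfunction up to scale. In particular, it is even.

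**Lemma 6.** *The ground states of $r$ attain every Gini mean difference in $(0,\infty)$. If $r\in\mathcal Z$, they all belong to $\mathcal Z$.*

*Proof.* After rescaling to $[-1,1]$, the operator is norm-continuous in $a$. Its top eigenvalue is simple, so the mean difference of the ground state $h_a$ is continuous in $a$. It is also at most $2a$.

Suppose it stayed bounded along a sequence $a\to\infty$. Since $\mathbb E|X|\le\Gamma(X)$ for centered $X$, these $h_a$ would be tight, and $\Lambda=\int_{-a}^ar*h_a$ would tend to 1. A limit law $h$ would satisfy $h=r*h$. This is impossible because $\hat r<1$ away from zero. The first claim follows.

For the second, start from a truncated Gaussian and apply the operator repeatedly, normalizing each time. The iterates lie in $\mathcal Z$ by Lemma 4, and they converge to $h_a$ in $L^2[-a,a]$ by the spectral theorem. Now apply Lemma 4(3). ∎

Call $(X_1,\dots,X_n)$ *stationary* if, for each $i$, the density of $X_i$ is a ground state of $r_i$.

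### 4.2 A Convex Problem

**Proposition 7.** *Let $g_1,\dots,g_n>0$. Exactly one stationary tuple of laws satisfies $\Gamma(X_i)=g_i$ for all $i$, and its members belong to $\mathcal Z$. It minimizes $F=\Gamma(X_0+\dots+X_n)$ among all independent integrable tuples with these mean differences.*

*Proof.* Write $X_i=\xi_i(U_i)$, where $\xi_i$ is the quantile function and $U_i$ is uniform on $(0,1)$. Then
$$F(\xi)=\mathbb E\,\varphi\Big(\sum_{i=1}^n\big[\xi_i(U_i)-\xi_i(U_i')\big]\Big),\qquad\varphi(x)=\mathbb E|x+X_0-X_0'|.$$
The function $\varphi$ is smooth, Lipschitz and strictly convex. Apply its tangent inequality, and use the symmetry that exchanges primed and unprimed variables. For any other tuple $\tilde\xi$, this gives
$$F(\tilde\xi)-F(\xi)\ge\sum_{i=1}^n2\,\mathbb E\big[\operatorname{sign}(S)\,(\tilde\xi_i-\xi_i)(U_i)\big].\tag{12}$$
The inequality is strict unless every $\tilde\xi_i-\xi_i$ is constant.

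Suppose the density $h_i$ of $X_i$ is a ground state of $r_i$, with eigenvalue $\Lambda_i$. Then $S-X_i$ has the even density $r_i*h_i$, which equals $\Lambda_ih_i$ on the support of $X_i$. Therefore
$$\mathbb E[\operatorname{sign}(S)\mid U_i]=2\int_0^{X_i}r_i*h_i=\Lambda_i(2U_i-1).$$
By (2), the $i$th term of (12) equals $\Lambda_i(\Gamma(\tilde X_i)-\Gamma(X_i))$. We draw two conclusions, with uniqueness understood up to translations.

- (a) With the other coordinates fixed, a ground state of $r_i$ is the unique minimizer of $F$ among laws with its mean difference.
- (b) A stationary tuple is the unique minimizer of $F$ among tuples with its mean differences.

It remains to find a stationary tuple in $\mathcal Z^n$ with the prescribed mean differences. The set $\{X\in\mathcal Z:\Gamma(X)=g_i\}$ contains a Gaussian. By (8), its members have variance at most $\pi g_i^2/2$. By Lemma 4(3) and uniform integrability, it is weakly compact, and $F$ is continuous on the product of these sets.

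Take a minimizer of $F$ over this product. Each $r_i$ lies in $\mathcal Z$, so Lemma 6 provides a ground state of $r_i$ in $\mathcal Z$ with mean difference $g_i$. By (a) and symmetry, this is the law of $X_i$. Hence the minimizer is stationary. ∎

This already gives an inequality of entropy-power type.

**Theorem 8.** *Independent integrable random variables satisfy*
$$\Gamma(X_1+\dots+X_n)^2\ge\frac3\pi\sum_{i=1}^n\Gamma(X_i)^2,$$
*and no larger constant works for all $n$.*

*Proof.* Discard degenerate summands, put $g_i=\Gamma(X_i)$, and let $S$ come from the stationary tuple of Proposition 7. Then $S\in\mathcal Z$, so (8) and (3) give
$$\Gamma(X_0+\dots+X_n)^2\ge(\mathbb E|S|)^2\ge\tfrac2\pi\operatorname{Var}S\ge\tfrac3\pi\sum_ig_i^2.$$
Let $\operatorname{Var}X_0\to0$. By the central limit theorem, i.i.d. uniform variables attain the constant as $n\to\infty$. ∎

### 4.3 Proof of the Inequality in Theorem 1

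Let $m_0=e^{-b_0}\mathcal N(0,2b_0)\in\mathcal M$, and consider the continuous function
$$\mathcal D(m_1,\dots,m_n)=\mathcal E(m_0*m_1*\dots*m_n)-2\bar\Phi\Big(\sqrt{\tfrac3\pi\textstyle\sum_{i=1}^nz(m_i)^2}\Big)$$
on the compact set $\mathcal M^n$. Suppose the inequality fails. Then for some small $b_0\in(0,1)$, the maximum of $\mathcal D$ is positive. Fix a maximizer.

No $m_i$ is zero, since that would give $\mathcal D=0$. Delete every $m_i$ equal to $\delta_0$, so that $0<\mathcal E(m_i)<1$ for the remaining ones. Write $m_i=e^{-b_i}\operatorname{Law}(X_i)$.

**Step 1: the first-order condition.** Fix $i\ge1$ and write $m=m_i$ and $r=r_i$. As a function of $m$, the first term of $\mathcal D$ is a positive multiple of $\iint(k*r)(x-y)\,dm\,dm$. The subtracted term is a smooth function of $\mathcal E(m)$ with positive derivative. Differentiate along segments in $\mathcal M$ starting at $m$. For some $\Lambda>0$, we find that $m$ maximizes $\nu\mapsto\int W\,d\nu$ over $\mathcal M$, where
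$$W=k*(w-\Lambda m),\qquad w=r*m>0.$$

Both constraints defining $\mathcal M$ are strict at $\nu=0$. Lagrange duality therefore gives $\beta_+,\beta_-\ge0$ such that
$$u(x):=\beta_+e^x+\beta_-e^{-x}-W(x)\ge0,\qquad u=0\ \text{ on }\operatorname{supp}m.$$
Moreover, $\int e^{\pm x}dm=1$ whenever $\beta_\pm>0$. Since $k''=k-2\delta_0$, we have, in the sense of distributions,
$$u''=u+2w-2\Lambda m.\tag{13}$$

**Step 2: the maximizer is stationary.** Off the support of $m$, equation (13) makes $u$ strictly convex. A nonnegative strictly convex function cannot vanish at both ends of a gap, so the support is an interval $I$.

An atom of $m$ would make $u'$ jump downward at a minimum of $u$. Hence there are no atoms, and (13) gives
$$\Lambda\,dm=\mathbf 1_I\,w\,dx.$$

The interval $I$ is bounded. If $I=\mathbb R$, then $\hat r=\Lambda$ near zero, which is false. If $I$ is a half-line with endpoint $a$, then the oddness of $r'$ gives the contradiction
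$$0=\iint r'(x-y)\,dm\,dm=\frac1\Lambda\int_Iww'=\pm\frac{w(a)^2}{2\Lambda}.$$
So the density of $X_i$ is a translate of a ground state of $r_i$.

On either side of $I$, the function $u$ is nonnegative, strictly convex and zero at the endpoint, so it tends to infinity. As $W$ is bounded, both $\beta_\pm$ are positive. Thus $\mathbb Ee^{X_i}=\mathbb Ee^{-X_i}=e^{b_i}$, which forces the translation to be zero. The tuple $(X_1,\dots,X_n)$ is therefore stationary, and every $X_i\in\mathcal Z$ by Proposition 7.

**Step 3: the contradiction.** In the notation of Proposition 5,
$$\mathcal E(m_0*\dots*m_n)=e^{-\sigma^2/2}\,\mathbb Ee^{-|S|}.$$
If every $b_i\le2.7$, this is at most $2\bar\Phi(\sigma)$. Lemma 2 gives $\sigma^2\ge\frac3\pi\sum_{i\ge1}z(m_i)^2$, so $\mathcal D\le0$.

Otherwise, put $c=\log(\pi/3)$. Lemma 2 now gives $\sigma^2-c\ge\frac3\pi\sum_{i\ge1}z(m_i)^2$. By Proposition 5 and the monotonicity of $J_0$,
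$$\mathcal E(m_0*\dots*m_n)\le e^{-(\sigma^2-c)/2}J_0\big(\sqrt{\sigma^2-c}\big)=2\bar\Phi\big(\sqrt{\sigma^2-c}\big).$$
Again $\mathcal D\le0$. Both cases contradict the positivity of the maximum. ∎

## 5 Optimality and Consequences

### 5.1 The Logistic Mechanism

Let $f$ be the symmetric trade-off function between the standard logistic law and its shift by $2x$. At the output $y$, half the log-likelihood ratio is $\log\cosh\frac y2-\log\cosh(\frac y2-x)$. Its derivative in $y$ is $2\sinh(x)\sqrt{p(y)q(y)}$. Hence $m_f$ is the uniform measure
$$\ell_x(dt)=\frac{\mathbf 1_{[-x,x]}(t)\,dt}{2\sinh x}.$$
Its mass is $e^{-B(x)}$, and direct integration gives
$$B(x)=\log\frac{\sinh x}x,\qquad\mathcal E(\ell_x)=1-\coth x+\frac x{\sinh^2x}.\tag{14}$$

We have $2\gamma(f^{\otimes n})=e^{-2nB(x)}\,\mathbb Ee^{-|S_n|}$, where $S_n$ is a sum of $2n$ independent uniform variables on $[-x,x]$. By Jensen's inequality, the expectation lies between $e^{-O(\sqrt n)}$ and 1. Therefore $\mu_\gamma(f^{\otimes n})^2/n\to8B(x)$.

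As $x\to0$, we have $8B(x)\sim4x^2/3$ and $1-\mathcal E(\ell_x)\sim2x/3$. The latter gives $\mu_\gamma(f)^2\sim4\pi x^2/9$. Thus
$$\lim_{x\to0}\ \lim_{n\to\infty}\frac{\mu_\gamma(f^{\otimes n})^2}{n\,\mu_\gamma(f)^2}=\frac3\pi,$$
which completes the proof of Theorem 1. ∎

### 5.2 The Two-Parameter Summary

The other parameter of [ZDLS20] is $\mu^*(f)=2\bar\Phi^{-1}(\alpha^*)$, where $f(\alpha^*)=\alpha^*$. If $f=T(P,Q)$ is symmetric, then $\alpha^*=\frac12\int\min(p,q)$ and $f\otimes f=T(P\times Q,Q\times P)$. By (1), the area under $f$ is the fixed point of $f\otimes f$. Theorem 1 therefore gives
$$\mu^*(f^{\otimes2n})\ge\sqrt{3n/\pi}\;\mu^*(f^{\otimes2})$$
for every symmetric $f$, with an optimal constant.

It is essential to start from two steps. Randomized response has area equal to its fixed point, so $\mu^*(f\otimes f)=\mu^*(f)$. The analogue of Theorem 1 for $\mu^*$ thus fails for every constant above $1/2$.

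### 5.3 The Opposite Direction

The inequality $k(x+y)\ge k(x)k(y)$ gives
$$2\gamma(f_1\otimes\dots\otimes f_n)\ge\prod_i2\gamma(f_i).$$
Equality holds for the $(0,\delta)$-DP curves $f(\alpha)=(1-\delta-\alpha)_+$, whose measures are multiples of $\delta_0$. So this is the best privacy guarantee for the composed area that the individual areas can provide. For these curves, $\mu_\gamma(f^{\otimes n})/\mu_\gamma(f)\to n$ as $\delta\to0$. Hence Theorem 1 cannot be reversed with any constant independent of $n$.

## A Proof of Lemma 2

If $b=0$, then $m=\delta_0$ and the claim is trivial. Otherwise choose $x>0$ with $B(x)=b$.

### A.1 Reduction to the Logistic Curve

We first show that $\mathcal E(m)\ge\mathcal E(\ell_x)$. This is a form of the isoperimetric property of hyperbolas in the Lorentz plane (compare [BE99]), and we include a direct proof. For all $y$,
$$(k*\ell_x)(y)=\frac{1-e^{-x}\cosh y}{\sinh x}+\frac{\cosh\big((|y|-x)_+\big)-1}{\sinh x}.$$
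The second term is nonnegative and vanishes on $[-x,x]$. The measures $m$ and $\ell_x$ have equal mass, and $\int\cosh\,dm\le1=\int\cosh\,d\ell_x$. Hence $\int k*\ell_x\,dm\ge\mathcal E(\ell_x)$. Since $k$ is positive definite,
$$\mathcal E(m)\ge2\int k*\ell_x\,dm-\mathcal E(\ell_x)\ge\mathcal E(\ell_x).$$

### A.2 Comparison with the Normal Tail

Put
$$\Delta_c(x)=\mathcal E(\ell_x)-2\bar\Phi(\zeta),\qquad\zeta=\sqrt{\tfrac\pi3(4B-c)}.$$
We must show that $\Delta_0\ge0$ everywhere. Since $B(5)=2.6973\ldots<2.7$, it then suffices to show that $\Delta_c\ge0$ on $[5,\infty)$ for $c=\log(\pi/3)$.

From (14),
$$\Delta_c'=B'\Big(\frac{2\sqrt{2\pi}}{3\zeta}e^{-\zeta^2/2}-\frac2xe^{-2B}\Big).$$
Comparing the logarithms of the two terms shows that $\Delta_c'$ has the sign of $-\Theta_c$, where
$$\Theta_0=\log\frac{6B}{x^2}+\frac43(\pi-3)B,\qquad\Theta_c=\Theta_0+\log\Big(1-\frac c{4B}\Big)-\frac{\pi c}3.$$

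Section A.3 shows that $\Theta_0$ is convex as a function of $B$. It tends to zero with $B$, so $\Theta_0/B$ is nondecreasing. Hence $\Delta_0'$ changes sign at most once, from positive to negative. Since $\Delta_0$ vanishes at $0$ and at $\infty$, it is nonnegative.

Now let $c=\log(\pi/3)$ and $x\ge5$. Then $\Theta_0(x)\ge\Theta_0(5)>0.074$, while $\log(1-c/(4B))>-0.005$ and $\pi c/3<0.049$. So $\Theta_c>0$, and $\Delta_c$ decreases on $[5,\infty)$ to its limit zero.

### A.3 Convexity of $\Theta_0$

Primes denote derivatives in $x$. Set
$$A=xB'=x\coth x-1,\qquad q=\frac{x^2}{\sinh^2x},\qquad d=2-\frac{xA'}A.$$
From $xA'=A+1-q$ we get $1-d=(1-q)/A>0$. The expansion $A/x^2=\sum_{j\ge1}2/(x^2+\pi^2j^2)$ shows that $d>0$. Differentiating,
$$xq'=-\frac{2q(1-q)}{1-d},\qquad xd'=(1-d)(2-d)-2q.\tag{15}$$

We claim that
$$R:=q-\big(1-\tfrac52d+\tfrac98d^2\big)>0.\tag{16}$$
Near zero, $q=1-\frac{x^2}3+\frac{x^4}{15}+O(x^6)$ and $d=\frac{2x^2}{15}-\frac{26x^4}{1575}+O(x^6)$. So $R=\frac{17}{3150}x^4+O(x^6)$ is initially positive. At any zero of $R$, substitution in (15) gives
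$$xR'=\frac{d^2(68-26d-9d^2)}{32(1-d)}>0.$$
Thus $R$ has no first zero, which proves (16).

By (15),
$$x\Big(\frac A{\sqrt{4-2d}}\Big)'=\frac A{\sqrt{4-2d}}\Big(\frac{5-3d}2-\frac q{2-d}\Big).$$
This is at most $A=xB'$ exactly when
$$q\ge\tfrac12(2-d)(5-3d)-4(1-d/2)^{3/2}.$$
That inequality follows from (16), because $4(1-d/2)^{3/2}\ge4-3d+\frac38d^2$. Integrating from zero gives $B\ge A/\sqrt{4-2d}$.

Finally, the derivative of $\Theta_0$ with respect to $B$ is $1/B-2/A$ plus a constant, and
$$x\Big(\frac1B-\frac2A\Big)'=\frac{4-2d}A-\frac A{B^2}\ge0.$$
So $\Theta_0$ is convex in $B$. ∎

## B Estimates Used in Proposition 5

### B.1 Proof of (9)

The function $\psi(x)=x^2e^{-x}$ increases on $[0,2]$ and decreases afterwards. We may assume $\psi(x)>\psi(y)$, so that $y>2$.

For the first bound, if $y\ge4$ then $\psi(x)\le x^2\le x^2y/4$. If $y<4$, then $\psi(x)>\psi(4)>\psi(\log2)$. So $x>\log2$, and $\psi(x)\le x^2/2\le x^2y/4$.

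For the second bound there are three cases.

- If $y\ge5.1$, then $\psi(x)\le x/e\le xy^2/70$.
- If $y\le2.5$, then $\psi(x)>\psi(2.5)>\psi(1)$, so $x>1$. Hence $\psi(x)-\psi(y)\le\psi(2)-\psi(2.5)<0.03<xy^2/70$.
- If $2.5\le y\le5.1$, then $y^2e^{-y/2}\ge1.79$, by log-concavity and the values at the endpoints. Also $x^{3/2}e^{-x}\le(3/(2e))^{3/2}<0.41$. By the AM–GM inequality,
$$\psi(y)+\frac{xy^2}{70}\ge2y^2e^{-y/2}\sqrt{\frac x{70}}\ge0.42\sqrt x\ge\psi(x).$$

This proves (9). ∎

### B.2 Proof that $L\le(\lambda-\theta)\theta^3D$

If $\theta\le1/2$, use the first entry of $L$ and $\lambda\ge\sqrt{2/\pi}>0.79$:
$$\frac L{(\lambda-\theta)\theta^3}\le\frac\lambda{12(\lambda-\theta)}<0.228<\tfrac14e^{-1/16}\le D.$$

For larger $\theta$, use the classical bound $\lambda\ge\theta+\theta/(\theta^2+2)$, which comes from Laplace's continued fraction for the Mills ratio. The second entry of $L$ then gives
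$$\frac L{(\lambda-\theta)\theta^3}\le\frac{\min(1/2,\theta^{-2})}{70}\Big(\theta^2+4+\frac2{\theta^2}\Big).$$
For $1/2\le\theta\le2$, this is at most $12.25/140<1/(4e)\le D$. For $\theta\ge2$, it is at most $2.125/70<0.032\le D$. ∎
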